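# Partial and Full Uniqueness of the Boolean Decomposition of Binary Matrices: a Sharp Threshold at Large Rank and an Exact Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miron, Diop, Larue, Robin and Brie stated that a rank-$K$ *Boolean* decomposition is unique as soon as each term is determined by the other terms (*partial uniqueness*). We show that this fails in general, and we find the exact size of the Boolean row space above which it always holds. For all sufficiently large $K$, partial and full uniqueness are equivalent whenever the row space has more than $2^K-2^{\lfloor K/2\rfloor}-2^{\lceil K/2\rceil}+4$ elements, and there are counterexamples with exactly that many. For arbitrary decompositions with $K$ terms, we give a necessary and sufficient condition for full uniqueness. It can be checked in time $2^{O(2^K/\sqrt K)}$ plus a polynomial. Under the Exponential Time Hypothesis, $\sqrt K$ cannot be replaced by $K^{2+\varepsilon}$, even for partially unique decompositions.

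*Keywords:* Boolean factorization, Boolean rank, uniqueness, row space, order embedding

## 1. Introduction

*Boolean matrix factorization (BMF)* expresses binary data as a logical OR of $K$ rank-1 terms, or *sources*. It is used in source separation, role mining and cognitive diagnosis. In these applications the sources have a meaning only if the data determine them.

The classical guarantees require *pure* rows and columns, which involve a single source. Corollary 3.1 of Miron *et al.* [1] is of this kind. So is the result of DeSantis *et al.* [2] that a matrix of Boolean rank $K$ containing a $K\times K$ permutation matrix has a unique decomposition.

Other works seek exact conditions. In [2], uniqueness of one factor is expressed as uniqueness of a Boolean cone. Lin and Xu [3] characterize the identifiability of one factor, assuming that every class of latent patterns occurs. They use Hasse diagrams and graph isomorphism, and check their condition with a SAT solver. The simplest proposed condition is the main theorem of [1], its Theorem 3.3: a rank-$K$ decomposition is *fully unique* iff it is *partially unique* with respect to each term.

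On the computational side, deciding whether the Boolean rank is at most $K$ is NP-complete [4]. Nor *et al.* [5] solve it in time $O(2^{K2^{K-1}+3K})$ plus a polynomial. Chandran, Issac and Karrenbauer [6], following [7], exclude time $2^{2^{o(K)}}$ under the Exponential Time Hypothesis (ETH).

**Contributions:** The equivalence in [1, Theorem 3.3] is false, already for a $3\times3$ matrix. We replace it by the following results.

- Our main result, Theorem 3.1, proves the equivalence for all sufficiently large $K$ when the row space has more than $2^K-2^{\lfloor K/2\rfloor}-2^{\lceil K/2\rceil}+4$ elements. This bound cannot be lowered by one. The purity conditions above cover only row spaces with exactly $2^K$ elements.
- For every $K$, the equivalence holds if at most one source lacks a pure row or a pure column. With two such sources, a connectivity condition must be added (Theorem 3.2). With three, deciding uniqueness is coNP-hard (Theorem 4.2).
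- Theorem 3.3 is a necessary and sufficient condition with no assumption on the factors. It can be checked in time $2^{O(2^K/\sqrt K)}$ plus a polynomial, and the method also improves the bound of [5] (Theorem 4.1). Under ETH, this exponent is optimal for uniqueness up to a factor $K^{3/2+\varepsilon}$ (Theorem 4.2).

Section 2 sets up the model and gives two examples. Section 3 proves the uniqueness conditions, Section 4 studies the cost of checking them, and Section 5 concludes. One construction is deferred to Appendix A.

**Notation:** Matrices and vectors are in bold, and $\mathbf 1$ and $\boldsymbol I$ are the all-ones and identity matrices. We write $[K]=\{1,\dots,K\}$, $2^{[K]}$ for its power set, and $\triangle$ for symmetric difference. Binary vectors are ordered entrywise. Logarithms are in base 2.

## 2. *Boolean* Decompositions and Their Patterns

Consider a decomposition of an $N\times M$ binary matrix,

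$$\boldsymbol X=\bigvee_{k=1}^K\boldsymbol X^{(k)},\qquad \boldsymbol X^{(k)}=\boldsymbol w_k\boldsymbol h_k^{\mathsf T}\neq\boldsymbol 0,\tag{1}$$

where $\boldsymbol w_k$ and $\boldsymbol h_k$ are the columns of binary matrices $\boldsymbol W$ and $\boldsymbol H$. The least possible number of terms is the *Boolean rank*. A *rectangle* is a product of a set of rows and a set of columns on which $\boldsymbol X$ equals 1. The support $R_k$ of $\boldsymbol X^{(k)}$ is a rectangle. Its *private cells* are those lying in no other $R_l$.

The *patterns* of row $i$ and column $j$ are $u_i=\{k:\boldsymbol W_{ik}=1\}$ and $v_j=\{k:\boldsymbol H_{jk}=1\}$. Equation (1) says that

$$\boldsymbol X_{ij}=1\iff u_i\cap v_j\ne\emptyset.\tag{2}$$

The $k$th term is *anchored* if some row and some column have pattern $\{k\}$.

The *row space* $\mathcal R(\boldsymbol X)$ consists of all ORs of rows of $\boldsymbol X$, including the zero vector. Each of its elements is an OR of some of the $\boldsymbol h_k^{\mathsf T}$, so the *deficiency*

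$$\delta=2^K-|\mathcal R(\boldsymbol X)|$$

is nonnegative. It depends only on $\boldsymbol X$ and $K$. If all terms are anchored, then $\delta=0$.

Two small examples will be useful. First, the matrix $\mathbf 1_{3\times3}-\boldsymbol I_3$ can be decomposed by rows:

$$\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}=\begin{pmatrix}0&1&1\\0&0&0\\0&0&0\end{pmatrix}\vee\begin{pmatrix}0&0&0\\1&0&1\\0&0&0\end{pmatrix}\vee\begin{pmatrix}0&0&0\\0&0&0\\1&1&0\end{pmatrix}.\tag{3}$$

It can equally be decomposed by columns. No rectangle has more than two cells, so its Boolean rank is 3.

Second, consider

$$\boldsymbol X=\mathbf 1_{6\times6}-\boldsymbol I_6.\tag{4}$$

Assign the six 2-subsets of $[4]$ to the rows in any order, and put $v_i=[4]\setminus u_i$. Then (2) holds. In any decomposition of (4), no row pattern contains another, and likewise for columns. By Sperner's theorem the rank is 4, as in [8], and these are all the decompositions with four terms. There are $6!/4!=30$ of them.

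## 3. Uniqueness of the *Boolean* BMF

We use the notions of [1], phrased so that the rank need not be known in advance. A *competitor* is any system of patterns $u_i',v_j'\subseteq[K]$ satisfying (2). Zero terms are allowed in a competitor.

**Definition 3.1** (Full uniqueness)**.** *The decomposition* (1) *is* fully unique *if every competitor is obtained from it by a permutation of $[K]$.*

**Definition 3.2** (Partial uniqueness)**.** *The decomposition* (1) *is* partially unique *if, for every $k$, the only binary matrix $\boldsymbol Y$ of rank at most one with $\boldsymbol X=\boldsymbol Y\vee\bigvee_{l\ne k}\boldsymbol X^{(l)}$ is $\boldsymbol X^{(k)}$.*

When the Boolean rank is $K$, these are full uniqueness and partial uniqueness with respect to all terms, in the sense of [1]. Full uniqueness clearly implies partial uniqueness.

### 3.1. Partial uniqueness

Call column $j$ a *$k$-witness* of row $i$ if $k\in v_j$ and $u_i\cap v_j\subseteq\{k\}$. Witnesses of columns are defined symmetrically. The next lemma is a form of [1, Theorem 3.2] that takes every covering set of terms into account, instead of a smallest one.

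**Lemma 3.1** (Partial uniqueness: a necessary and sufficient condition)**.** *The decomposition* (1) *is partially unique iff every row and every column has a $k$-witness for every $k$. In that case, $R_k$ is the only rectangle containing all private cells of $R_k$.*

*Proof.* If row $i$ has no $k$-witness, then changing $\boldsymbol W_{ik}$ changes $\boldsymbol X^{(k)}$ but not $\boldsymbol X$. The same applies to columns.

Conversely, the witnesses give a private cell in each row and column of $R_k$. So a rectangle containing the private cells contains $R_k$. They also give, in each row outside $R_k$, a zero in a column of $R_k$, and symmetrically. So $R_k$ cannot be enlarged. Any replacement for $\boldsymbol X^{(k)}$ must cover the private cells, and therefore has support $R_k$. □

The decompositions of (3) and (4) satisfy this condition, so both examples contradict [1, Theorem 3.3]. The proof given there cancels a common term from two equal ORs, which is not valid in the Boolean semiring.

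**Lemma 3.2** (One factor determines the other)**.** *Let $\mathcal J$ be a set of columns containing a $k$-witness of row $i$ for every $k$. If $u\subseteq[K]$ meets the same patterns $v_j$, $j\in\mathcal J$, as $u_i$ does, then $u=u_i$. The same holds with rows and columns exchanged.*

*Proof.* Let $j\in\mathcal J$ be a $k$-witness. If $k\notin u_i$, then $v_j$ misses $u_i$, hence misses $u$, and $k\notin u$. Thus $u\subseteq u_i$. If $k\in u_i$, then $u\cap v_j$ is a nonempty subset of $u_i\cap v_j=\{k\}$, so $k\in u$. □

### 3.2. The sharp threshold

Put

$$\tau_K=2^{\lfloor K/2\rfloor}+2^{\lceil K/2\rceil}-4.$$

**Theorem 3.1** (Full uniqueness: the sharp threshold)**.**

1. *There is an absolute constant $K_0$ such that, if $K\ge K_0$ and $\delta<\tau_K$, the decomposition* (1) *is fully unique iff it is partially unique.*
2. *For every $K\ge4$, there is a matrix of Boolean rank $K$ with $\delta=\tau_K$ that has two different partially unique decompositions with $K$ terms.*

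The proof rests on a rigidity property of the Boolean lattice. For $\mathcal F\subseteq2^{[K]}$, an *order embedding* is a map $f:\mathcal F\to2^{[K]}$ such that $y\subseteq z\iff f(y)\subseteq f(z)$.

**Lemma 3.3** (Rigidity of order embeddings)**.** *Let $K$ be sufficiently large, let $\delta=2^K-|\mathcal F|<\tau_K$, and let $f:\mathcal F\to2^{[K]}$ be an order embedding. After composing $f$ with a permutation of $[K]$:*

*(a) $|y\triangle f(y)|\le1$ for all $y\in\mathcal F$;*

*(b) there are no $y,z\in\mathcal F$ and $k\ne l$ with $y\triangle f(y)=\{k\}$, $z\triangle f(z)=\{l\}$, $l\in y$ and $k\notin z$.*

*Proof.* We use throughout that

$$\delta<\tau_K<2.13\cdot2^{K/2}.\tag{5}$$

Call a set $y\subseteq[K]$ *missing* if $y\notin\mathcal F$, *fixed* if $f(y)=y$, and *moved* otherwise.

*Step 1: almost all sets are fixed.* This step is an elementary monotone version of the argument that Boolean functions with almost all Fourier weight on the first level are close to a coordinate [9].

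Identify sets with vectors $x\in\{-1,1\}^K$, take expectations over uniform $x$, and put $\eta=\delta/2^K$. Let $g_k(x)=1$ if $k\in f(y)$ for some $y\in\mathcal F$ with $y\subseteq x$, and $g_k(x)=-1$ otherwise. Each $g_k$ is monotone, and $g=(g_1,\dots,g_K)$ equals $f$ on $\mathcal F$. Since $f$ is injective, $g$ agrees with a bijection of the cube outside a set of measure at most $\eta$. Hence

$$|\mathbb E g_k|\le2\eta,\qquad|\mathbb E g_kg_l|\le2\eta\quad(k\ne l),\qquad\mathbb E\Big(\sum_kg_k\Big)^2\le K+K^2\eta.\tag{6}$$

Let $c_{ki}=\mathbb E\,g_kx_i\ge0$ and $T_k=\sum_ic_{ki}$. For a monotone function, $T_k$ is the total influence, so $T_k=\sum_S|S|\,\hat g_k(S)^2$, where $\hat g_k(S)=\mathbb E\,g_k\prod_{i\in S}x_i$ [10, Chapter 2]. Parseval's identity gives

$$T_k\ge1-4\eta^2,\qquad T_k\ge2(1-4\eta^2)-\sum_ic_{ki}^2.$$

On the other hand, (6) and the inequality $2ab\le a^2+b^2$ give

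$$\sum_kT_k=\mathbb E\Big[\Big(\sum_kg_k\Big)\Big(\sum_ix_i\Big)\Big]\le K+\tfrac12K^2\eta.$$

It follows that $T_k\le1+K^2\eta$ and $\sum_ic_{ki}^2\ge1-2K^2\eta$ for every $k$. Therefore

$$\max_ic_{ki}\ge\frac{\sum_ic_{ki}^2}{T_k}\ge1-3K^2\eta.$$

So $g_k$ differs from some coordinate $x_{i(k)}$ on at most $\frac32K^2\delta$ points. The indices $i(k)$ are distinct, since otherwise $\mathbb Eg_kg_l\ge1-6K^2\eta$ for some $k\ne l$, against (6). Permute $[K]$ so that $i(k)=k$. The number of sets that are not fixed is then at most

$$\delta+\tfrac32K^3\delta\le6K^32^{K/2}.\tag{7}$$

*Step 2: a moved set forces many missing sets.* Let $y$ be moved. Let $\mathcal S^-(y)$ consist of the sets contained in exactly one of $y$ and $f(y)$. Let $\mathcal S^+(y)$ consist of the sets containing exactly one of them. Since $f$ is an order embedding, no member of either family is fixed.

These families have at least $2^{\max(|y|,|f(y)|)-1}$ and $2^{K-\min(|y|,|f(y)|)-1}$ members, respectively. By (7), every moved set and its image have sizes within $\lambda=\log(12K^3)$ of $K/2$.

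Call a set *low* if its size is below $K/2-\lambda$, and *high* if it is above $K/2+\lambda$. Low members of $\mathcal S^-(y)$ and high members of $\mathcal S^+(y)$ are neither fixed nor moved, so they are missing. Every other member is within Hamming distance $2\lambda$ of $y$ or $f(y)$. Each family has at most $2Q$ such exceptions, where

$$Q=\sum_{t\le2\lambda}\binom Kt=2^{O(\log^2K)}.$$

Write $p=|y\setminus f(y)|$, $q=|f(y)\setminus y|$, $n_1=|y\cap f(y)|$ and $n_0=K-n_1-p-q$. Then

$$|\mathcal S^-(y)|+|\mathcal S^+(y)|=(2^{n_1}+2^{n_0})(2^p+2^q-2)\ge\frac{2(2^p+2^q-2)}{2^{(p+q)/2}}\,2^{K/2},\tag{8}$$

and $\delta$ is at least this quantity minus $4Q$.

If $p+q\ge3$, the coefficient of $2^{K/2}$ is at least $4(1-2^{-3/2})>2.5$. If $\{p,q\}=\{0,2\}$, it equals 3. Both cases contradict (5). To prove (a), it remains to exclude $p=q=1$.

*Step 3: the case $p=q=1$.* Write $y=A\cup\{a\}$, $f(y)=A\cup\{b\}$ and $B=[K]\setminus(A\cup\{a,b\})$. The family

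$$\mathcal S=\big(\mathcal S^-(y)\cup\mathcal S^+(y)\big)\setminus\{y,f(y)\}$$

has $2^{|A|+1}+2^{|B|+1}-4\ge\tau_K$ members. As $\delta<\tau_K$, some $x\in\mathcal S$ is not missing, and is therefore moved. Complementing all sets exchanges $\mathcal S^-$ with $\mathcal S^+$ and $A$ with $B$, so we may assume $x\in\mathcal S^-(y)$. Then $A\not\subseteq x$ and $x\cap B=\emptyset$.

If there is $j\in f(x)\setminus x$, consider the sets $x\cup z$ with $\emptyset\ne z\subseteq B\setminus\{j\}$. Otherwise $f(x)\subsetneq x$, and we consider the sets $f(x)\cup z$ with $\emptyset\neq z\subseteq B$. In both cases we obtain at least $2^{|B|-1}-1$ members of $\mathcal S^+(x)$. They meet $B$ and do not contain $A$, so none lies in $\mathcal S$. Step 2 now gives

$$\delta\ge(\tau_K-4Q)+(2^{|B|-1}-1-2Q).$$

Since $|B|\ge K/2-\lambda-1$, this exceeds $\tau_K$ for large $K$. This contradiction proves (a).

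*Step 4: proof of (b).* Suppose that such $y,z,k,l$ exist. Members of $\mathcal S^-(y)$ contain $k$, while members of $\mathcal S^-(z)$ do not. Members of $\mathcal S^+(y)$ contain $l$, while members of $\mathcal S^+(z)$ do not. So the missing sets that Step 2 gives for $y$ and for $z$ are all distinct. By (8) with $p+q=1$, we get $\delta\ge2\sqrt2\cdot2^{K/2}-8Q$, which contradicts (5). □

*Proof of Theorem 3.1. The equivalence.* Let (1) be partially unique, and let $(u',v')$ be a competitor with factors $\boldsymbol h_k'$. For $\boldsymbol y\in\mathcal R(\boldsymbol X)$ put

$$\varphi(\boldsymbol y)=\{k:\boldsymbol h_k^{\mathsf T}\le\boldsymbol y\},\qquad\varphi'(\boldsymbol y)=\{k:\boldsymbol h_k'^{\mathsf T}\le\boldsymbol y\}.$$

The vector $\boldsymbol y$ is the OR of the $\boldsymbol h_k^{\mathsf T}$ with $k\in\varphi(\boldsymbol y)$, and similarly for $\varphi'$. Both maps therefore preserve and reflect the order. Hence $f=\varphi'\circ\varphi^{-1}$ is an order embedding defined on $2^K-\delta$ sets. Relabel the competitor as in Lemma 3.3.

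The witnesses show that $\varphi$ sends row $i$ to $u_i$. Put $\bar u_i=f(u_i)\supseteq u_i'$. By the definition of $\varphi'$, the system $(\bar u,v')$ is also a competitor. We claim that $\bar u_i=u_i$ for all $i$.

Suppose first that $k\in u_i\setminus\bar u_i$. Choose a column $j$ with $u_i\cap v_j=\{k\}$. Since $\boldsymbol X_{ij}=1$, there is $l\in\bar u_i\cap v_j'$. By (a), $l\in u_i\setminus\{k\}$, so $l\notin v_j$. An $l$-witness $i'$ of column $j$ has $l\in u_{i'}$ and $u_{i'}\cap v_j=\emptyset$. Thus $k\notin u_{i'}$. Also $\boldsymbol X_{i'j}=0$, so $l\notin\bar u_{i'}$. The sets $y=u_i$ and $z=u_{i'}$ contradict (b).

Hence $u_i\subseteq\bar u_i$ for all $i$. This implies $v_j'\subseteq v_j$ for all $j$. Indeed, if $l\in v_j'\setminus v_j$, an $l$-witness $i$ of column $j$ would have both $\boldsymbol X_{ij}=0$ and $l\in\bar u_i\cap v_j'$.

Suppose now that $k\in\bar u_i\setminus u_i$. A $k$-witness $j$ of row $i$ has $k\in v_j$ and $\boldsymbol X_{ij}=0$. Choose a row $i'$ with $u_{i'}\cap v_j=\{k\}$, and then $l\in\bar u_{i'}\cap v_j'$. Since $\boldsymbol X_{ij}=0$, we have $l\notin\bar u_i$, so $l\ne k$ and $l\notin u_i$. Since $l\in v_j$, we also have $l\notin u_{i'}$. The sets $y=u_{i'}$ and $z=u_i$ contradict (b), with $k$ and $l$ exchanged.

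This proves the claim, so $(u,v')$ is a competitor. Lemma 3.2 gives $v'=v$, and a second application gives $u'=u$.

*The sharpness.* Partition $[K]$ into $A$, $B$ and $\{a,b\}$, with $|A|=\lfloor K/2\rfloor-1$ and $|B|=\lceil K/2\rceil-1$. Define $\boldsymbol X$ by (2), with one row or column for each pattern in Table 1.

| Row patterns | Column patterns |
|---|---|
| $\{k\}$ for $k\in A\cup B$ | $\{k\}$ for $k\in A\cup B$ |
| $\{a,b\}$ | $\{a,b\}$ |
| $\{a,k\}$, $\{b,k\}$ for $k\in B$ | $\{a,k\}$, $\{b,k\}$ for $k\in A$ |
| $A\cup\{a\}$, $A\cup\{b\}$ | $B\cup\{a\}$, $B\cup\{b\}$ |

Table 1: The extremal decomposition.

For $k\in A\cup B$, the singleton $\{k\}$ is always a $k$-witness. An $a$-witness of a row is the column $\{a,b\}$ for the first line of the table, any column $\{a,k\}$ with $k\in A$ for the next two lines, and $B\cup\{a\}$ for the last line. The remaining cases are symmetric, so the decomposition is partially unique.

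The last two rows agree outside the last two columns, and the last two columns agree outside the last two rows. They cross in $\boldsymbol I_2$. Exchanging the patterns of these two rows and of these two columns therefore gives another partially unique decomposition of $\boldsymbol X$. It is different from the first: for $k\in B$, the rows originally labeled $A\cup\{a\}$ and $\{a,k\}$ no longer share a term.

It remains to count the row space. Each element arises from a union of row patterns, and records which column patterns this union meets. Write the union as $z\cup c$, with $z\subseteq A\cup B$ and $c\subseteq\{a,b\}$. The singleton columns determine $z$, and there are three cases.

- If $z\subsetneq A$, only $c=\emptyset$ and $c=\{a,b\}$ occur. This gives two vectors.
- If $z\supsetneq A$, the columns record only whether $c$ is empty. This gives two vectors.
- Otherwise all four values of $c$ occur. They are distinguished by the last two columns if $z=A$, and by $\{a,k\}$ and $\{b,k\}$ with $k\in A\setminus z$ if $z\neq A$.

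Thus $\delta=2(2^{|A|}-1)+2(2^{|B|}-1)=\tau_K$. Finally $2^K-\tau_K>2^{K-1}$, so the Boolean rank is $K$. □

Theorem 3.1 needs no pure row or column. For instance, take all $p$-subsets as row patterns and all $q$-subsets as column patterns, with $2\le p,q\le K/10$. The witnesses exist. The sets of size between $p$ and $K-q$ give distinct elements of the row space, so $\delta\le2\cdot2^{0.47K}<\tau_K$ for large $K$.

### 3.3. Decompositions with few unanchored terms

Two cells $(i,j)$ and $(i',j')$ of the support of $\boldsymbol X$ *conflict* if $\boldsymbol X_{ij'}\boldsymbol X_{i'j}=0$. A set of such cells lies in a rectangle iff no two of them conflict. This is the usual link between rectangle covers and graph coloring; see [11].

**Theorem 3.2** (Full uniqueness: at most two unanchored terms)**.** *Let* (1) *be partially unique, with $d$ unanchored terms. If $d\le1$, it is fully unique. If $d=2$, it is fully unique iff the conflict graph $\Gamma$ on the private cells of these two terms is connected.*

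*Proof. The sufficient condition.* We may enlarge the terms of a competitor to maximal rectangles. Indeed, suppose the enlarged terms are $R_1,\dots,R_K$. The term inside $R_k$ then had to cover the private cells of $R_k$, so it was already equal to $R_k$ by Lemma 3.1.

If the $k$th term is anchored, a cell with $u_i=v_j=\{k\}$ lies in only one maximal rectangle, namely $R_k$. So the competitor contains all anchored terms, and its other $d$ rectangles cover the private cells of the unanchored ones. For $d\le1$, Lemma 3.1 completes the argument.

For $d=2$, let $R_1,R_2$ be the unanchored terms and $P_1,P_2$ their sets of private cells. The two remaining rectangles give a proper 2-coloring of $\Gamma$. If $\Gamma$ is connected, the color classes are $P_1$ and $P_2$, and Lemma 3.1 applies again.

*The necessary condition.* Let $C\ne P_1\cup P_2$ be a component of $\Gamma$. For $k=1,2$, the set $(P_k\triangle C)\cup(R_1\cap R_2)$ has no conflict, so it lies in a rectangle $R_k'$. Replacing $R_1,R_2$ by $R_1',R_2'$ gives a competitor. The equality $(R_1',R_2')=(R_1,R_2)$ would force $C=\emptyset$, and $(R_1',R_2')=(R_2,R_1)$ would force $C=P_1\cup P_2$. So the competitor is different from (1). □

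### 3.4. The general case

Call a row *irreducible* if it is nonzero and is not an OR of strictly smaller rows. Let $\mathcal I$ contain one index for each distinct irreducible row, and define $\mathcal J$ in the same way for columns. The *core* $\boldsymbol X^\circ$ is the submatrix on $\mathcal I\times\mathcal J$. Put $\mathcal U=\{u_i:i\in\mathcal I\}$ and $\mathcal V=\{v_j:j\in\mathcal J\}$.

A family of sets is *independent* if no member is empty or a union of other members. Any two families define an *intersection matrix* through (2). Two matrices are *isomorphic* if they differ by row and column permutations. A *symmetry* of $\boldsymbol X^\circ$ is a pair $(\sigma,\sigma')$ of such permutations that leaves it unchanged.

**Theorem 3.3** (Full uniqueness: a necessary and sufficient condition)**.** *The decomposition* (1) *is fully unique iff the following three conditions hold.*

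*(C1) It is partially unique.*

*(C2) For every symmetry $(\sigma,\sigma')$ of $\boldsymbol X^\circ$, some permutation $\pi$ of $[K]$ satisfies $u_{\sigma(i)}=\pi(u_i)$ and $v_{\sigma'(j)}=\pi(v_j)$ for all $i\in\mathcal I$, $j\in\mathcal J$.*

*(C3) Every pair of independent families in $2^{[K]}$ whose intersection matrix is isomorphic to $\boldsymbol X^\circ$ equals $(\pi\mathcal U,\pi\mathcal V)$ for some permutation $\pi$ of $[K]$.*

*Proof.* Write each row $i$ as the OR of the rows in a set $\mathcal I(i)\subseteq\mathcal I$, with $\mathcal I(i)=\{i\}$ for $i\in\mathcal I$. Define $\mathcal J(j)$ similarly. Then

$$\boldsymbol X_{ij}=\bigvee_{i'\in\mathcal I(i)}\ \bigvee_{j'\in\mathcal J(j)}\boldsymbol X_{i'j'}.\tag{9}$$

*The necessary condition.* Condition (C1) is clear. By (9), any decomposition of $\boldsymbol X^\circ$ extends to $\boldsymbol X$ by taking unions of patterns over $\mathcal I(i)$ and $\mathcal J(j)$. A symmetry, or a pair of families as in (C3), gives a decomposition of $\boldsymbol X^\circ$. Full uniqueness, applied to its extension, gives the required $\pi$.

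*The sufficient condition.* Let $(u',v')$ be a competitor. Suppose that, for some $i\in\mathcal I$, the pattern $u_i'$ is a possibly empty union of patterns indexed by $\mathcal I\setminus\{i\}$. Then row $i$ is an OR of strictly smaller rows, which is impossible. So the patterns $u_i'$, $i\in\mathcal I$, are distinct and independent, and likewise for the columns.

By (C3), we may relabel so that these two families are $\mathcal U$ and $\mathcal V$. Then $u_i'=u_{\sigma(i)}$ and $v_j'=v_{\sigma'(j)}$ on the core, for some symmetry $(\sigma,\sigma')$. By (C2), a second relabeling makes the competitor agree with (1) on $\mathcal I$ and $\mathcal J$.

By (C1) and Lemma 3.2, $v_j=\bigcup_{j'\in\mathcal J(j)}v_{j'}$ for every $j$. Hence, if $j$ is a $k$-witness of a row, so is some $j'\in\mathcal J(j)$. Lemma 3.2, applied with the columns $\mathcal J$, now gives $u_i'=u_i$ for every row. The columns are treated in the same way. □

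Neither (C2) nor (C3) can be dropped. Example (3) violates only (C3), and example (4) violates only (C2).

## 4. An Algorithm for Testing Uniqueness

### 4.1. The proposed test

We use two published results.

- The number of union-closed families in $2^{[K]}$ is $2^{(1+o(1))\binom K{\lfloor K/2\rfloor}}$ (Alekseev [12]; see also [13]).
- Isomorphism of $n$-vertex graphs can be decided in time $2^{(\log n)^{O(1)}}$ (Babai [14]). By polynomial reductions [15], the same bound holds for vertex-colored graphs and for finding generators of the automorphism group.

**Algorithm 4.1: Test of full uniqueness**

> **Input:** $\boldsymbol W$, $\boldsymbol H$.
>
> *STEP 1:* Check (C1) using Lemma 3.1, and compute $\boldsymbol X^\circ$.
>
> *STEP 2:* Find generators of the symmetry group of $\boldsymbol X^\circ$, and check (C2) for each.
>
> *STEP 3:* List all pairs of independent families, and check (C3) for each.
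>
> **Output:** "fully unique" iff all checks succeed.

**Theorem 4.1** (Testing uniqueness: an upper bound)**.** *Algorithm 4.1 decides full uniqueness in time*

$$(NMK)^{O(1)}+2^{(2+o(1))\binom K{\lfloor K/2\rfloor}}=(NMK)^{O(1)}+2^{O(2^K/\sqrt K)}.$$

*The same time suffices to decide whether a matrix has Boolean rank at most $K$.*

*Proof.* The symmetries satisfying (C2) form a subgroup, so checking generators is enough. Correctness then follows from Theorem 3.3.

Step 1 takes polynomial time. The core is a bipartite graph with two marked sides and at most $2^{K+1}$ vertices. Hence Step 2, and each single check in Step 3, takes time $2^{K^{O(1)}}$, including a search through all $K!$ permutations.

An independent family is the set of irreducible members of its union closure, so it is determined by that closure. Alekseev's bound therefore applies to the number of independent families. Independence passes to subfamilies, so backtracking lists them at a cost of $2^{O(K)}$ each. This gives the stated time.

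For the rank, reject if the core has more than $2^K$ rows or columns. Otherwise, the proof of Theorem 3.3 shows that the rank is at most $K$ iff some listed pair has an intersection matrix isomorphic to the core. □

### 4.2. Limits of any test

We use ETH in the following form [16]: satisfiability of 3-CNF formulas with $n$ variables and clauses in total cannot be decided in time $2^{o(n)}$.

**Theorem 4.2** (Testing uniqueness: a lower bound)**.** *Deciding full uniqueness is coNP-complete. Under ETH, it cannot be done in time $2^{O(2^K/K^{2+\varepsilon})}(NM)^{O(1)}$ for any $\varepsilon>0$. Both lower bounds hold for partially unique decompositions of matrices of Boolean rank $K$ with at most three unanchored terms.*

For vertices of a graph, write $a\simeq b$ if they are equal or adjacent. A *code of length $r$* assigns sets $\alpha(a),\beta(a)\subseteq[r]$ to each vertex so that

$$\alpha(a)\cap\beta(b)=\emptyset\iff a\simeq b.$$

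Forcing terms through extra rows and columns goes back to [4], and the use of logarithmically many forced terms comes from [6, 7]. Here we also need to preserve the number of solutions, and to keep the constant in front of the logarithm equal to one. The next lemma, proved in Appendix A, does both.

**Lemma 4.1.** *From a circuit with $s$ inputs and binary NAND gates in total, one can construct in polynomial time a graph $G$ containing a triangle, and a code for $G$ of length*

$$r\le\log s+2\log\log s+O(\log\log\log s).$$

*The satisfying assignments correspond, by a polynomial-time bijection, to the partitions of $G$ into three independent sets. In every such partition, each vertex has neighbors in both other classes.*

*Proof of Theorem 4.2.* A different competitor certifies non-uniqueness, so the problem is in coNP.

Take $G$ and its code from Lemma 4.1. Delete every label that occurs in no $\alpha(a)$ or in no $\beta(b)$; the result is still a code. Let $r$ be its length and put $K=r+3$.

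The rows of $\boldsymbol X$ are the vertices of $G$ and new indices $p_1,\dots,p_r$. Its columns are the vertices of $G$ and new indices $q_1,\dots,q_r$. Its support consists of the diagonal cells $(a,a)$ and the rectangles

$$R_k=\big(\{p_k\}\cup\{a:k\in\alpha(a)\}\big)\times\big(\{q_k\}\cup\{b:k\in\beta(b)\}\big),\qquad k\in[r].$$

For vertices $a,b$, we have $\boldsymbol X_{ab}=0$ iff they are adjacent. Each partition into independent sets $C_1,C_2,C_3$ therefore gives the decomposition

$$R_1,\ \dots,\ R_r,\quad C_1\times C_1,\quad C_2\times C_2,\quad C_3\times C_3.\tag{10}$$

Each $C_t\times C_t$ is a maximal rectangle. A vertex outside $C_t$ cannot be added, because it has a neighbor in $C_t$. For the row $p_k$, choose $a$ with $k\in\alpha(a)$ and $b\in C_t$ with $a\simeq b$. Then $k\notin\beta(b)$, so $\boldsymbol X_{p_kb}=0$. The columns $q_k$ are symmetric.

Now take any decomposition with at most $K$ terms. The cells $(p_k,q_k)$ need $r$ distinct terms, and the term covering $(p_k,q_k)$ lies in $R_k$. These terms cover no diagonal cell $(a,a)$.

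The remaining terms cover the diagonal, and so give a proper coloring of $G$. As $G$ contains a triangle, there are exactly three of them. By maximality they are the rectangles $C_t\times C_t$ of a partition. Consequently row $p_k$ and column $q_k$ are covered by a single term, which must be $R_k$.

So the decompositions (10) are the only ones with at most $K$ terms. Each has $r$ anchored terms. Each is partially unique, because two classes of a partition determine the third.

Given a 3-CNF formula $\phi(x)$ of size $n$, apply this construction to a circuit of size $s=O(n)$ for

$$\psi(x,y)=\big(y\wedge\phi(x)\big)\vee\Big(\neg y\wedge\bigwedge_i\neg x_i\Big).$$

The all-zero assignment satisfies $\psi$ and gives an explicit decomposition (10), so the Boolean rank is $K$. This decomposition is fully unique iff $\phi$ is unsatisfiable, which proves coNP-hardness.

Finally, $2^K/K^{2+\varepsilon}$ is increasing for large $K$. The bound on $r$ shows that it is at most $s(\log\log s)^{O(1)}/(\log s)^{\varepsilon}=o(n)$. An algorithm with the stated running time would therefore contradict ETH. □

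## 5. Conclusions

Partial uniqueness of a *Boolean* decomposition does not imply full uniqueness in general. For large $K$ it does so when the deficiency is below $2^{\lfloor K/2\rfloor}+2^{\lceil K/2\rceil}-4$, and this value is exact. For every $K$, two further conditions on the core give a complete characterization. Unless P = NP, no complete characterization can be checked in polynomial time.

Two questions remain open. Our proof gives a large constant $K_0$, and we do not know whether the threshold is the same for all $K\ge4$. There is also a gap of a factor $K^{3/2+\varepsilon}$ between the exponents in Theorems 4.1 and 4.2.

## Appendix A. Proof of Lemma 4.1

*The routing network.* Let $(\kappa_1,\dots,\kappa_{2m})=(1,\dots,m,m,\dots,1)$. The *Beneš graph* $\mathsf B_m$ has vertices $(z,t)$, with $z\subseteq[m]$ and $0\le t\le2m$. It joins $(z,t-1)$ to $(z',t)$ when $z\triangle z'\subseteq\{\kappa_t\}$. It is connected and has degree at most 4.

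For every permutation $\pi$ of $2^{[m]}$, there are vertex-disjoint paths from each $(z,0)$ to $(\pi(z),2m)$, and they can be found in time polynomial in $2^m$ [17, Section 3.2]. These networks were also used for ETH lower bounds in [18].

*Short codes.* Let $\rho(G)$ be the least length of a code for $G$. Call an assignment $(\alpha,\beta)$ *$L$-rough* if $\alpha(a)\cap\beta(b)=\emptyset$ whenever $a\simeq b$, and if this disjointness holds for at most $L$ vertices $b$ per $a$ and at most $L$ vertices $a$ per $b$.

An $L$-rough assignment becomes a code after adding $L^2$ labels. To see this, color the vertices greedily with $L^2$ colors, so that $a\neq a'$ get different colors whenever $\alpha(a)$ and $\alpha(a')$ both miss a common $\beta(b)$. Add to $\alpha(a)$ the color of $a$. Add to $\beta(b)$ every color not carried by a vertex $a'\simeq b$. If $a\simeq b$, the new sets are disjoint. Conversely, if they are disjoint, then $a$ has the color of some $a'\simeq b$, and the coloring rule forces $a=a'$.

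Suppose that $G$ maps to $\mathsf B_m$ by a map that preserves $\simeq$ and has fibers of bounded size. Pulling back a code gives an $O(1)$-rough assignment, so

$$\rho(G)\le\rho(\mathsf B_m)+O(1).\tag{A.1}$$

Let $\mathsf P_n$ be the path on $n\ge2$ vertices. Mapping it along a depth-first traversal of a spanning tree of the Beneš graph gives

$$\rho(\mathsf P_n)\le\rho(\mathsf B_{\lceil\log n\rceil})+O(1).\tag{A.2}$$

We next prove

$$\rho(\mathsf B_m)\le m+2\rho(\mathsf P_{2m+1})+O(1).\tag{A.3}$$

Put $D_t=\{\kappa_t,\kappa_{t+1}\}$, omitting undefined entries. For $a=(z,t)$ and $b=(z',t')$, use four disjoint blocks of labels.

1. On $m$ labels, put $\alpha(a)=z$ and $\beta(b)=[m]\setminus(z'\cup D_{t'})$. Disjointness means $z\setminus D_{t'}\subseteq z'\setminus D_{t'}$.
2. Apply a code for $\mathsf P_{2m+1}$ to $t$ and $t'$. Disjointness means $|t-t'|\le1$.
3. Apply the same code to $|z|$ and $|z'|$. Disjointness means that these sizes differ by at most 1. Recording the size to turn inclusion into equality is the idea of Berger codes [19].
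4. On the labels $\mathbb Z_3\times\mathbb Z_4$, let $\alpha(a)$ consist of the residues of $(\theta,|z\setminus D_\theta|)$ for the levels $\theta$ with $|\theta-t|\le1$. Let $\beta(b)$ consist of the residues of $(t',c)$ with $c\not\equiv|z'\setminus D_{t'}|\pmod 4$. Given $|t-t'|\le1$, disjointness means $|z\setminus D_{t'}|\equiv|z'\setminus D_{t'}|\pmod4$.

All four conditions hold when $a\simeq b$. Conversely, suppose they hold. The two sizes in block 4 differ by at most 3, so they are equal. By block 1, $z$ and $z'$ then agree outside $D_{t'}$. The assignment is thus 12-rough, which proves (A.3).

Start from $\rho(\mathsf P_n)\le n$, given by one label per vertex, and apply (A.3) and (A.2) alternately. The first round gives $\rho(\mathsf B_m)=O(m)$ and $\rho(\mathsf P_n)=O(\log n)$. The second gives $\rho(\mathsf B_m)\le m+O(\log m)$ and $\rho(\mathsf P_n)\le\log n+O(\log\log n)$. One more use of (A.3) yields

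$$\rho(\mathsf B_m)\le m+2\log m+O(\log\log m).\tag{A.4}$$

All these codes are constructed in time polynomial in the size of the graph.

*From circuits to colorings.* Introduce a variable for each input and gate, and a variable $o$ that will be forced to be false. Let NAE denote the constraint "not all equal". A gate $y=\neg(x\wedge x')$ is equivalent to the three constraints

$$\mathrm{NAE}(x,y,o),\qquad\mathrm{NAE}(x',y,o),\qquad\mathrm{NAE}(x,x',y).$$

The output $y$ is true iff $\mathrm{NAE}(y,o,o)$ holds. The solutions of these $O(s)$ constraints correspond bijectively to the satisfying assignments.

Take a reference triangle $(e_0,e_1,e_2)$, and name the colors by $\mathbb Z_3$ so that $e_c$ has color $c$. For each variable $x$, add a triangle $(x_0,x_1,x_2)$ and the *links* $x_ce_c$. This triangle has exactly two colorings, namely $x_c\mapsto c+\xi_x$ with $\xi_x=\pm1$. Interpret $+1$ as false. One more link $o_0e_2$ forces $\xi_o=+1$.

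For each constraint $\mathrm{NAE}(x,x',x'')$, add a vertex linked to $x_0$, $x_1'$ and $x_2''$. These neighbors avoid the colors $0,1,2$ respectively, so they never all have the same color. They have three different colors iff $\xi_x=\xi_{x'}=\xi_{x''}$. So the new vertex can be colored iff the constraint holds. In that case its color is forced, and it sees both other colors.

*Placing the graph in the network.* Choose $m=\log s+O(1)$ so that each variable and each constraint has its own *site* $(z,0)$ in $\mathsf B_m$. The reference triangle is needed at all variable sites. The triangle of $x$ is needed at the site of $x$ and at the sites of the constraints containing $x$. At most three triangles are needed at any site.

For each triangle, list its sites in some order, and call consecutive pairs *hops*. Each site starts at most three hops and ends at most three. So the hops split greedily into five partial permutations. Route each of these through $\mathsf B_m$, and extend a path ending at $(z',2m)$ by $(z',2m-1),\dots,(z',0)$. Each triangle now has a walk through all its sites. Together, the walks visit each vertex of $\mathsf B_m$ a bounded number of times.

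Put a copy of the triangle at every step of its walk. Join consecutive copies by the six edges between vertices with different subscripts. This forces all copies to be colored identically. Put each constraint vertex at its site, and attach each link to the copies at the corresponding variable or constraint site.

The resulting graph $G$ has one partition into three independent sets for each satisfying assignment. Every vertex is a constraint vertex or lies in a triangle, so it sees both other colors. The map from $G$ to $\mathsf B_m$ preserves $\simeq$ and has bounded fibers. Hence (A.1) and (A.4) give the required code. □
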